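# Biased bootstrap weights in local multiple imputation: a sharp threshold for root-n consistency with the normal kernel

Claude

*Autonomous unpublished manuscript*

## Summary

Local multiple imputation fills in a missing response by two successive draws from kernel-weighted distributions. A biased bootstrap makes the weights reproduce straight lines while keeping them positive. We find the limiting distribution of the resulting estimator of the mean, for every power divergence with index $0\le\rho<1$. We assume a normal kernel, one covariate with a continuous positive density on a compact interval, a smooth regression, and responses missing at random with probabilities bounded away from zero and one. With both bandwidths of order $n^{-\xi}$, where $1/4<\xi<1$, the estimator is root-$n$ consistent if and only if $\rho^2\ge(1-2\xi)/(2-2\xi)$. Below this threshold its error is a weighted sum of the residuals of the outermost respondents. Rubin's variance estimator misses this term, and the coverage of his intervals tends to zero. At the recommended order $n^{-2/5}$, the weights originally proposed are below the threshold and Hellinger weights are above it.

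*Some key words*: Biased bootstrap; Boundary effect; Empirical likelihood; Kernel weights; Multiple imputation; Power divergence; Regular variation.

## 1 Introduction

Aerts et al. (2002) impute missing responses in two stages. Each observed response is first replaced by a draw from its neighbours, and the missing values are then drawn from these resampled responses. The kernel weights serve as sampling probabilities, which rules out local linear weights. One of their three choices is therefore the biased bootstrap of Hall & Presnell (1999), whose weights are positive and still reproduce straight lines. They state a single asymptotic theory for all three choices and derive bandwidths of order $n^{-2/5}$ from it.

The biased bootstrap is a family of methods, indexed by the divergence that is minimised. We ask which members can be passed through both stages without harm. We answer this for the power divergences with index $0\le\rho<1$, the normal kernel and a scalar covariate on an interval, under the conditions in § 4.

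Each draw pushes probability towards the ends of the interval, and the two draws compound the effect. With bandwidths of order $g$, an outermost respondent receives weight of order $g(ng)^{-\rho^2}$ in the final estimator, up to logarithmic factors. For the weights of Aerts et al., which have $\rho=0$, and $g$ of order $n^{-2/5}$, two observations determine the error to first order. Their variance formula thus does not extend to these weights when the design has boundaries. For a range of $\rho$, it is the resampling stage, included to make the imputation proper, that destroys root-$n$ consistency.

Root-$n$ theory for other imputation weights is given by Cheng (1994) and Wang & Chen (2009), and by Viel et al. (2025) for nearest neighbours on domains with boundaries. For $\rho=0$ our weights define the adjusted Nadaraya–Watson smoother of Hall et al. (1999). Cai (2001) proved its asymptotic normality at interior points and at a fixed fraction of a bandwidth from the boundary. Das & Politis (2020) note that its constraint typically has no solution at the boundary itself. The effect studied here arises between these two positions.

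The closest work on the mechanism concerns empirical likelihood under a false constraint. Schennach (2007) showed that root-$n$ consistency can then fail, and Ghosh & Chaudhuri (2019) showed that one weight becomes abnormally large. Near a boundary the biased bootstrap imposes just such a constraint. To our knowledge, the threshold, the limit laws and the behaviour of Rubin's estimator found below are new.

The algorithm and the weights are described in § 2 and § 3. The limit theorems are in § 4, and § 5 draws the consequences for bandwidths. Section 6 compares them with published simulations. Proofs are in the Appendix.

## 2 Local imputation scheme

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$, where $Y$ is observed only if $\delta=1$. Assume that $Y$ and $\delta$ are independent given $X$. The target is $\mu=E(Y)$. Write $\mu(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $Y$, $f$ for the density of $X$, and $\pi(x)=E(\delta\mid X=x)$. Put $f_1=f\pi$ and $f_0=f(1-\pi)$.

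Order the respondents so that their covariates are $x_1<\cdots<x_{n_1}$, with responses $y_j=\mu(x_j)+\varepsilon_j$. Let $w_j(x;b)$ be probability weights on the respondents, with bandwidth $b$. The local resampling algorithm of Aerts et al. repeats Steps 1 and 2 independently for $\ell=1,\ldots,m$.

*Step 1: Resampling.* Independently for each respondent $l$, set $y_l^*(\ell)=y_j$ with probability $w_j(x_l;h)$.

*Step 2: Imputation.* Independently for each nonrespondent $i$, set $Y_i^+(\ell)=y_l^*(\ell)$ with probability $w_l(X_i;g)$.

*Step 3: Combination.* Let $\hat\mu(\ell)$ be the mean of the $\ell$th completed dataset, and let $\hat\mu$ be the average of these means.

Rubin's (1987) variance estimator is $S^2=\hat W+(1+m^{-1})\hat B$. Here $n\hat W$ is the average completed-data sample variance and $\hat B$ is the sample variance of the $\hat\mu(\ell)$.

The use made of each respondent is measured by

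$$\alpha_l=\frac1n\sum_{i:\delta_i=0}w_l(X_i;g),\qquad \beta_j=\sum_l\alpha_l\,w_j(x_l;h).\tag{1}$$

Given the data, $n\beta_j$ is the expected number of imputed copies of $y_j$ in one completed dataset.

## 3 Biased bootstrap weights

Let $K(u)=\exp(-u^2/2)$, $G(u)=uK(u)$ and $u_j=(x_j-x)/b$. The biased bootstrap finds the probabilities $p_j$ closest to uniform subject to $\sum p_jG(u_j)=0$, and takes $w_j$ proportional to $p_jK(u_j)$. Measure closeness by the power divergence (Cressie & Read, 1984), so that $\sum p_j^\rho$ is maximised, or $\sum\log p_j$ if $\rho=0$. With $\gamma=1/(1-\rho)$, this gives

$$w_j(x;b)\propto K(u_j)\{1+cG(u_j)\}^{-\gamma}\qquad(x_1<x<x_{n_1}),\tag{2}$$

where $c$ solves

$$\Psi(c):=\sum_jG(u_j)\{1+cG(u_j)\}^{-\gamma}=0.\tag{3}$$

On the interval where every $1+cG(u_j)$ is positive, $\Psi$ decreases from $+\infty$ to $-\infty$, so the root is unique. Equation (3) says that $\sum w_jx_j=x$. At $x_1$ and $x_{n_1}$ this identity forces unit weight on that respondent, and we use the same rule beyond these points. The index $\rho=0$ gives the weights of Aerts et al., and $\rho=1/2$ corresponds to Hellinger distance.

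Behaviour near a boundary is governed by the decreasing functions

$$H(t)=\frac1t\int_0^\infty\frac{G(u)}{\{t+G(u)\}^{\gamma}}\,du,\qquad I(a)=\int_0^1\frac{dz}{(z+a)^{\gamma}}.\tag{4}$$

Define the increasing function $\tau$ by $H\{\tau(a)\}=I(a)$. As $a\to0$,

$$\tau(a)\sim\begin{cases}\{2\log\log(1/a)\}^{1/2}/\log(1/a),&\rho=0,\\ a^\rho\{2\rho\log(1/a)\}^{-(1-\rho)/2},&0<\rho<1.\end{cases}\tag{5}$$

Roughly, a draw made within $b\tau(a)$ of the outermost respondent lands within the much smaller distance $ba$. Two draws compose $\tau$ with itself.

## 4 Asymptotic distribution of the estimator

The following conditions apply to all results in this section and the next.

- The covariate lies in $[0,1]$. On this interval $f$ and $\pi$ are continuous, $f>0$, $0<\pi<1$, and $\mu(x)$ has two continuous derivatives.
- The law of $Y-\mu(X)$ given $X=x$ is weakly continuous in $x$ and has uniformly bounded fourth moments. It has no atoms when $x$ is 0 or 1.
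- Both steps use the weights (2) with the same $\rho\in[0,1)$, and $m\ge2$ is fixed.
- The bandwidths satisfy $h\asymp g$, $ng^4\to0$ and $g\ge n^{-1+\eta_0}$ for some $\eta_0>0$.

Here $\asymp$ means that the ratio is bounded away from zero and infinity. The scale of the boundary effect is $a_n=g\,\tau[(h/g)\,\tau\{1/(nh)\}]$. By (5),

$$a_n\sim\frac{g\,(2\log\log\log n)^{1/2}}{\log\log n}\quad(\rho=0),\qquad a_n\asymp\frac{g\,(ng)^{-\rho^2}}{(\log n)^{(1-\rho^2)/2}}\quad(\rho>0).\tag{6}$$

To describe the limiting weights, let $0=\Gamma_1<\Gamma_2<\cdots$ have independent standard exponential increments. For $\rho>0$ and $s>0$ put

$$p_j(s)=(\gamma-1)s^\gamma(\Gamma_j+\theta_s)^{-\gamma},$$

where $\theta_s>0$ is determined by $\sum_jp_j(s)=1$. Define

$$\omega_j=C_\rho\int_0^\infty p_j(s)\,d(s^\rho),\qquad C_\rho=\int_0^\infty\{1-(1+s^{-1/\rho})^{1-\gamma}\}\,ds.\tag{7}$$

For $\rho=0$ put $\omega_1=C_0=1/2$ and $\omega_j=0$ for $j\ge2$.

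Our first result gives the use made of the outermost respondents. In the sense of finite-dimensional distributions,

$$(\beta_j/a_n)_{j\ge1}\to f_0(0)f_1(0)^{-\rho^2}(\omega_j)_{j\ge1},\tag{8}$$

and likewise at the right end.

For each end $x\in\{0,1\}$, take a copy $(\omega_j^x)$ of these weights and draws $\varepsilon_j^x$ from the residual law at $x$, with the two copies and all the draws independent. Put

$$T=\sum_{x\in\{0,1\}}f_0(x)f_1(x)^{-\rho^2}\sum_{j\ge1}\omega_j^x\varepsilon_j^x .$$

The series converges almost surely if $\rho^2<1/2$, and $T$ then has no atoms. Also put

$$W_0=\operatorname{var}(Y),\qquad B_0=E[\sigma^2(X)\{1-\pi(X)\}/\pi(X)],\qquad c_0=W_0+(1+m^{-1})B_0 .$$

The constant $c_0$ is the asymptotic variance obtained by Aerts et al. Let $Z\sim N(0,c_0)$ be independent of $T$.

The main result is that, in distribution,

$$n^{1/2}(\hat\mu-\mu)\to Z+\zeta T\qquad\text{if } n^{1/2}a_n\to\zeta\in[0,\infty),\tag{9}$$

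$$(\hat\mu-\mu)/a_n\to T\qquad\text{if } n^{1/2}a_n\to\infty.\tag{10}$$

The term $\zeta T$ is absent when $\zeta=0$, which by (6) is always the case if $\rho^2\ge1/3$. For $\rho=0$ the limit in (10) is $\{f_0(0)\varepsilon_1^0+f_0(1)\varepsilon_1^1\}/2$. By Cramér's decomposition theorem, this is normal only if both residuals are normal.

Rubin's estimator does not register the boundary term. For every $\rho\in[0,1)$,

$$nS^2\to W_0+(1+m^{-1})B_0\,\chi^2_{m-1}/(m-1)\tag{11}$$

in distribution. This holds jointly with (9) or (10), with the chi-squared variable independent of $(Z,T)$. The limit has mean $c_0$. If $\zeta=0$, the pair $(\hat\mu,S^2)$ therefore has the usual limit for a proper multiple imputation. Under (10), $|\hat\mu-\mu|/S\to\infty$ in probability. Coverage then tends to zero, whether the critical value is normal or from a $t$ distribution with at least $m-1$ degrees of freedom.

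Finally, let $\hat\mu^\circ$ be the estimator with Step 1 omitted, so that $y_l^*(\ell)=y_l$. If $n^{1/2}g\,\tau\{1/(ng)\}\to0$, then

$$n^{1/2}(\hat\mu^\circ-\mu)\to N\big(0,\;W_0+B_0+m^{-1}E[\{1-\pi(X)\}\sigma^2(X)]\big).\tag{12}$$

## 5 Admissible bandwidths

Let $h\asymp g\asymp n^{-\xi}$ with $1/4<\xi<1$. By (6), $n^{1/2}a_n$ has the order of $n^{1/2-\xi-\rho^2(1-\xi)}$ times a slowly varying factor that tends to zero. By (9) and (10), $\hat\mu$ is root-$n$ consistent if and only if

$$\rho^2\ge\frac{1-2\xi}{2-2\xi},\tag{13}$$

and its limit is then $N(0,c_0)$. Within the conditions of § 4, (6) gives the following smallest indices for which this normal limit holds.

| Bandwidths | Smallest $\rho$ |
|---|---|
| all $g=O(n^{-1/2})$ | $0$ |
| $g\asymp n^{-2/5}$, the order recommended by Aerts et al. | $6^{-1/2}$ |
| all $g=o(n^{-1/3})$, as in their theory | $1/2$ |
| all $g=o(n^{-1/4})$ | $3^{-1/2}$ |

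A simple repair is thus to change the exponent $-1$ in the original weights, and in the equation for $c$, to $-2$.

The square in (13) is caused by Step 1. By (12), the weaker condition $\rho\ge(1-2\xi)/(2-2\xi)$ suffices without it. For $\xi=2/5$ and $1/6\le\rho<6^{-1/2}$, the estimator is root-$n$ consistent without the resampling step and is not root-$n$ consistent with it.

## 6 Comparison with published simulations

Table 2 of Aerts et al. uses the normal kernel, with heavy nonresponse and large residuals at one end of the design. Local resampling with $\rho=0$ has simulated standard error 2.01, average estimated standard error 1.77 and coverage 0.898. With Nadaraya–Watson weights the figures are 1.82, 1.72 and 0.927. The authors attribute the lower coverage to bias, which is also present. The wider gap between the two standard errors is in the direction of (9)–(11).

Their Table 1, where the residual variance is a small part of $\operatorname{var}(Y)$, shows no such difference. Samples of size 200 cannot confirm the rates (6), and we report no new simulations. Our results do not cover other kernels, several covariates or the semiparametric version of Step 2.

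## Appendix

### Proofs

Write $L=\log n$, and let $C$ denote a positive constant that may change from line to line. Let $\mathcal D$ denote the design $(X_i,\delta_i)_{i\le n}$, $\mathcal O$ the observed data and $\mathcal R$ the draws in Step 1.

Call a design *regular*, with constant $\kappa$, if the following hold.

(i) For every interval $A\subset[0,1]$ and $d=0,1$, the number of $i$ with $X_i\in A$ and $\delta_i=d$ differs from $n\int_Af_d$ by at most $\kappa\{(n|A|L)^{1/2}+L\}$.

(ii) For all $j\ge2$, $n(x_j-x_1)/(j-1)\in[1/\kappa,\kappa]$. No nonrespondent lies within $1/(\kappa n)$ of $x_1$.

(iii) The mirror image of (ii) holds at the right end.

For (i), apply Bernstein's inequality to a grid of intervals. For (ii) and (iii), represent uniform spacings by exponential variables and use the strong law. It follows that the lower limit in $n$ of the probability of regularity tends to one as $\kappa\to\infty$. We may therefore argue on regular designs with fixed $\kappa$, on which constants may depend. By symmetry we describe only the left half of $[0,1]$.

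For $b\in\{g,h\}$ and a sample point $x\le1/2$, put

$$k=nbf_1(0),\qquad t=(x-x_1)/b,\qquad z_j=(x_j-x_1)/b,$$

so that $u_j=z_j-t$. The two values of $k$ have the same order and grow at least like a power of $n$. By (ii), $z_j\asymp(j-1)/k$, and either $t\le0$ or $t\ge1/(Ck)$.

Let $\|F\|$ be the supremum of $|F|$ plus the total variation of $F$. For an interval $A\subset[-L,L]$ with $x+bA\subset[0,1]$, (i) and integration by parts give

$$\sum_{u_j\in A}F(u_j)=nb\int_AF(u)f_1(x+bu)\,du+O(k^{1/2}L\|F\|).\tag{A1}$$

The same holds for nonrespondents, with $f_0$. Terms with $|u_j|>L$ will carry a factor $K(u_j)$ that makes them smaller than any power of $1/n$, and are dropped. Also by (i), uniformly for $z\le2$,

$$\#\{j:z_j\le z\}=kz\{1+o(1)\}+O(L^2).\tag{A2}$$

### Proof of (5)

Put $J(\lambda)=\lambda H(\lambda)$ and $\Lambda(\lambda)=\{2\log(1/\lambda)\}^{1/2}$. As $\lambda\to0$, the larger root $u_\lambda$ of $G(u)=\lambda$ satisfies $u_\lambda\sim\Lambda(\lambda)$. Substitute $u=u_\lambda+v/u_\lambda$, so that $G(u)/\lambda\to e^{-v}$. For $u\ge2$ we have $-(\log G)'(u)\ge u/2$. On that range, $G(u)/\lambda$ is therefore at least $e^{|v|/4}$ if $v<0$, and at most $e^{-v/2}$ if $v>0$.

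If $\gamma>1$, the interval $[0,2]$ contributes $O\{\lambda^{2-\gamma}+\log(1/\lambda)\}$ to $J(\lambda)$, and dominated convergence applies to the rest. If $\gamma=1$, the integrand is at most one, tends to one uniformly on $[1,u_\lambda-1]$, and has integral $o(1)$ beyond $u_\lambda$. Hence

$$J(\lambda)\sim\frac{\lambda^{1-\gamma}}{(\gamma-1)\Lambda(\lambda)}\quad(\gamma>1),\qquad J(\lambda)\sim\Lambda(\lambda)\quad(\gamma=1).\tag{A3}$$

In these two cases $I(a)\sim a^{1-\gamma}/(\gamma-1)$ and $I(a)\sim\log(1/a)$, respectively. Solving $H(\tau)=I(a)$ gives (5).

In particular $H$, $\tau$ and $\tau_2=\tau\circ\tau$ vary regularly at zero, with indices $-\gamma$, $\rho$ and $\rho^2$. For each $\eta>0$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give

$$\tau(Aa)\le CA^{\rho+\eta}\tau(a),\qquad \tau_2(Aa)\le CA^{\rho^2+\eta}\tau_2(a),\tag{A4}$$

whenever $A\ge1$ and $Aa$ stays bounded.

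### The weights at a single point

*Points away from the end.* For any fixed $t_0\in(0,1)$ we claim that, uniformly,

$$w_j\le CK(u_j)/k\quad(t\ge t_0),\qquad w_j\sim\frac{K(u_j)}{nbf_1(x)\int K}\quad(t\ge L).\tag{A5}$$

There are respondents with $u_j\in[-t_0,-t_0/2]$ and with $u_j\in[1/2,1]$. Positivity of $1+cG(u_j)$ thus gives $|c|\le C$. The terms of (3) with $cG(u_j)>0$ have absolute sum at most $\sum|G(u_j)|\le Ck$. By (3), the same is true of the terms with $cG(u_j)<0$.

Suppose that $1+cG(u_*)\le\eta<1/4$ at some respondent's value $u_*$. Since $G$ is Lipschitz, on an interval of fixed length to the right of $u_*$ we have

$$1+cG(u)\le\eta+C(u-u_*)\le1/2,\qquad |G(u)|\ge1/C.$$

By (A1), and since $\gamma\ge1$, these terms have absolute sum at least $C^{-1}k\log(1/\eta)$ for large $n$. This is impossible for small fixed $\eta$. Hence $1+cG(u_j)\asymp1$ for all $j$, which proves the first claim.

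If $t\ge L$, then $\Psi(0)=o(k)$ by (A1), while $|\Psi'|\ge k/C$ between zero and the root. Thus $c\to0$, and the second claim follows from (A1).

*Points near the end.* Now let $n\to\infty$ and $t\downarrow0$ in any manner. For fixed $c'>0$, the negative terms of $\Psi(c')$ total $O(kt^2)$, while the positive terms have exact order $k$. Hence $c\to+\infty$. Put

$$\lambda=1/c,\qquad r=\lambda-G(t)>0,\qquad v_j=K(u_j)\{\lambda+G(u_j)\}^{-\gamma},\qquad \Sigma(r)=\sum_{z_j\le1}(z_j+r)^{-\gamma}.$$

The weights are proportional to the $v_j$, and $\lambda+G(u_j)=r+G(z_j-t)+G(t)$. Consequently $v_j\sim(z_j+r)^{-\gamma}$ as $z_j\to0$, and the two sides have the same order for all $z_j\le2$. We show that

$$\lambda\sim t,\qquad \sum_jv_j\sim\Sigma(r)\sim kH(t).\tag{A6}$$

On $u>0$ the function $F=G(\lambda+G)^{-\gamma}$ has at most four monotone pieces and is bounded by $\lambda^{1-\gamma}$. Also $\lambda\ge t/2\ge1/(Ck)$, so $J(\lambda)\ge\lambda^{1-\gamma}/(CL^{1/2})$ by (A3). By (A1), equation (3) therefore becomes

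$$\sum_{z_j<t}(t-z_j)(z_j+r)^{-\gamma}\sim kJ(\lambda).\tag{A7}$$

The left side is at most $Ckt^2r^{-\gamma}$. By (A3), this gives $(r/\lambda)^\gamma\le Ct\Lambda(t/2)\to0$. Thus $r=o(t)$ and $\lambda\sim t$.

For fixed $\eta\in(0,1)$, (ii) gives

$$\sum_{\eta t\le z_j\le1}(z_j+r)^{-\gamma}=O\{kt^{1-\gamma}\log(1/t)\}=o\{kH(t)\}.$$

Dividing (A7) by $t$ and then letting $\eta\to0$ yields $\Sigma(r)\sim kH(t)$. The same bound shows that the $v_j$ with $z_j\le t^{1/2}$ have sum asymptotic to $\Sigma(r)$. Since $\sum w_jz_j=t$, the remaining respondents carry weight at most $t^{1/2}$. This proves (A6).

*Consequences.* Fix $t_0$ so small that $t_0h/g\le1$ and that, for large $n$ and $0<t\le t_0$, we have $r<t$ and the relations (A6) hold within a factor two. Set $r=0$ when $t\le0$.

For $z_j\le2$, (ii) gives $\Sigma(r)\ge C^{-1}(j+kr)(z_j+r)^{-\gamma}$. For $z_j>2$ we have $v_j\le K(u_j)\lambda^{-\gamma}$. Hence, for $t\le t_0$,

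$$w_j\le\frac{C}{j+kr}\quad(z_j\le2),\qquad w_j\le\frac{CL\,K(u_j)}{k}\quad(z_j>2).\tag{A8}$$

The weight beyond $z=1$ is at most $t$, and $\sum_{0<z_j\le1}z_j^{-\gamma}\le CkI(1/k)$. Hence

$$1-w_1\le t+CI(1/k)/H(t)\qquad(0<t\le t_0).\tag{A9}$$

Finally, $\Sigma(a)\ge kI(a)/C$ by (ii). By (A6) and regular variation of $H$, for bounded $a$,

$$t\le t_0\ \text{ and }\ r\le a\quad\text{imply}\quad t\le C\tau(a).\tag{A10}$$

### Proof of (8)

Let $\nu_1$ put mass $1/n$ at each nonrespondent, and let $\nu_2$ put mass $\alpha_l$ at $x_l$. In integrals against $\nu_1$ take $b=g$, and in those against $\nu_2$ take $b=h$. Then $\alpha_j=\int w_j\,d\nu_1$ and $\beta_j=\int w_j\,d\nu_2$.

*Upper bounds.* For bounded $a\ge1/k$ put

$$Q_i(a)=\int_{t\le t_0}\min(1,a/r)\,d\nu_i\qquad(i=1,2).$$

Since $k\tau(1/k)$ grows at least like a power of $n$, (i) and (A10) give $\nu_1(t\le t_0,\,r\le a)\le Cg\tau(a)$. Split the range of $r$ at $a,2a,4a,\ldots$ and use (A4) with $\rho+\eta<1$. This gives $Q_1(a)\le Cg\tau(a)$.

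Let $M(a)$ be the sum of the $\alpha_l$ with $x_l-x_1\le ga$. By (A5) and (A8),

$$M(a)\le CQ_1(a)+Cga\le Cg\tau(a)\qquad(1/k\le a\le2).$$

With (A10), this gives $\nu_2(t\le t_0,\,r\le a)\le Cg\tau_2(a)$. The same splitting yields $Q_2(a)\le Cg\tau_2(a)$.

Now $(j+kr)^{-1}\le j^{-1}\min\{1,j/(kr)\}$. Applying (A5) and (A8), first to $\nu_1$ and then to $\nu_2$, we obtain

$$\alpha_j\le Cg\,\frac{\tau(j/k)}{j}+\frac{CL}{n},\qquad \beta_j\le Cg\,\frac{\tau_2(j/k)}{j}+\frac{CL^2}{n}.\tag{A11}$$

In each bound the first term is needed only for $j\le Ck$.

We also need a tail bound. Write $\tau_1=\tau$. For fixed $A\ge1$ and $a\to0$, (A4) and (A10) show that $CA\tau(a)<t\le t_0$ implies $r>Aa$. These points contribute to $Q_i(a)$ at most

$$A^{-1}Q_i(Aa)\le CA^{-(1-\rho)/2}g\,\tau_i(a).\tag{A12}$$

*The limit for Step 2.* Suppose that $a\to0$ and $ka/L^2\to\infty$. We show that

$$M(a)\sim f_0(0)\,C_\rho\,g\,\tau(a).\tag{A13}$$

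Write $t=s\tau(a)$, and let $q_n(s)=\sum_{z_j\le a}w_j$. For $s$ in a compact subset of $(0,\infty)$, (A6) gives

$$\Sigma(r)\sim s^{-\gamma}kI(a),\qquad q_n(s)\sim\sum_{z_j\le a}(z_j+r)^{-\gamma}\big/\Sigma(r).$$

If $\gamma>1$, (A2) gives $\Sigma(ya)\sim y^{1-\gamma}kI(a)$ for fixed $y>0$. By monotonicity of $\Sigma$ we get $r\sim s^{1/\rho}a$. Using (A2) again,

$$q_n(s)\to1-(1+s^{-1/\rho})^{1-\gamma}.$$

If $\gamma=1$, then $\Sigma(a)\sim k\log(1/a)$. For $s<1$ it follows that $r<a$. The terms of $\Sigma(r)$ with $z_j>a$ then have sum asymptotic to $k\log(1/a)$, so $q_n(s)\to1-s$. For $s>1$ we have $r>a$. The terms with $z_j\le a$ then total $O(k)$, so $q_n(s)\to0$.

In both cases the convergence is locally uniform on $(0,\infty)\setminus\{1\}$, and the limit has integral $C_\rho$. By (i), the image of $\nu_1/\{f_0(0)g\tau(a)\}$ under $s$ converges to Lebesgue measure on bounded intervals of $[0,\infty)$. Large $s$ is controlled by (A12), and $t>t_0$ contributes $O(ga)=o\{g\tau(a)\}$. Since $q_n\le1$, (A13) follows.

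*The limit for Step 1.* Take $b=h$ and write $t=s\tau(1/k)$. By (A13) and regular variation, for each $s_0>0$,

$$\nu_2(s\le s_0)/a_n\to f_0(0)f_1(0)^{-\rho^2}C_\rho\,s_0^\rho.\tag{A14}$$

Suppose that $\rho>0$, and consider regular designs along which $kz_j\to\Gamma_j$ for every $j$. By (ii) and dominated convergence, $k^{-\gamma}\Sigma(\theta/k)\to\sum_j(\Gamma_j+\theta)^{-\gamma}$ for each $\theta>0$. By (A6), $k^{-\gamma}\Sigma(r)\to s^{-\gamma}/(\gamma-1)$. Hence $kr\to\theta_s$ and $w_j\to p_j(s)$, locally uniformly in $s>0$.

If $\rho=0$, the limiting measure in (A14) is concentrated at zero. By (A9), $w_1\ge1-Cs_0-o(1)$ whenever $s\le s_0$.

In either case, integrate $w_j\le1$ against $\nu_2/a_n$. Large $s$ is controlled by (A8) and (A12), with $a=1/k$. The range $t>t_0$ contributes $O(L^2/n)=o(a_n)$ to $\beta_j$. We obtain

$$\beta_j/a_n\to f_0(0)f_1(0)^{-\rho^2}\omega_j.\tag{A15}$$

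For the random design, $kz_j=nf_1(0)(x_j-x_1)$, and this sequence converges in distribution to $(\Gamma_j)$. Skorokhod's representation now gives (8).

Passing to the limit in (A11), and using (A4), also gives $\omega_j=O(j^{\rho^2+\eta-1})$ almost surely for each $\eta>0$. The series defining $T$ therefore converges when $\rho^2<1/2$. Its sum has no atoms, because $\omega_1>0$ and $\varepsilon_1^0$ has none.

### Proof of (9) and (10)

Decompose

$$\hat\mu(\ell)-\mu=U+D+\sum_j(n^{-1}+\beta_j)\varepsilon_j+V_1(\ell)+V_2(\ell),\tag{A16}$$

where

$$U=\frac1n\sum_i\mu(X_i)-\mu,\qquad D=\sum_j\beta_j\mu(x_j)-\frac1n\sum_{\delta_i=0}\mu(X_i),$$

$$V_1(\ell)=\sum_l\alpha_l[y_l^*(\ell)-E\{y_l^*(\ell)\mid\mathcal O\}],\qquad V_2(\ell)=\frac1n\sum_{\delta_i=0}[Y_i^+(\ell)-E\{Y_i^+(\ell)\mid\mathcal O,\mathcal R\}].$$

Call a point *outer* if it lies within $gL^2$ of 0 or 1, and *inner* otherwise. There are $O(kL^2)=o(n)$ outer points. Applying (A5) and (A1) twice gives, uniformly over inner respondents,

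$$n\alpha_j=f_0(x_j)/f_1(x_j)+o(1),\qquad n\beta_j=f_0(x_j)/f_1(x_j)+o(1).\tag{A17}$$

*Bias.* The term $D$ is the sum of the integrals of $\sum_jw_j\mu(x_j)-\mu(x)$ against $\nu_1$ and $\nu_2$. On $[x_1,x_{n_1}]$ the weights reproduce straight lines, so the integrand is $O(b^2\sum w_ju_j^2)$.

By (A5) this is $O(b^2)$ for $t\ge t_0$. By (A8) it is $O(b^2L)$ for $t\le t_0$, and those points have mass $O(g)$ under both measures. Only $O(L)$ points lie outside $[x_1,x_{n_1}]$. Thus $D=O(g^2+L/n)=o(n^{-1/2})$.

*The outer part of $V_1$.* Comparing $y_l^*$ with $y_1$ gives

$$E\{\operatorname{var}(y_l^*\mid\mathcal O)\mid\mathcal D\}\le C\{1-w_1(x_l;h)\}.$$

By (A3) and (A9), the right side is at most $n^{o(1)}\min(1,lk^{\rho-1})$. By (A11), the left outer part of $V_1$ has variance, given $\mathcal D$, at most

$$n^{o(1)}g^2k^{-2\rho}\sum_{l\le Ck}l^{2\rho-2}\min(1,lk^{\rho-1})+O(gL^4/n).$$

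For $\rho>1/2$ the first term is at most $n^{o(1)}g^2/k$. For $\rho\le1/2$, the inequality $\min(1,y)\le y^{1-2\rho}$ bounds it by $n^{o(1)}g^2k^{\rho-2\rho^2-1}$. Now $\rho-2\rho^2\le1/8$, and $gk^{1/8}=O(n^{-5/32})$ because $ng^4\to0$. The variance is therefore $o(1/n)$ for every $\rho$.

*The normal terms.* At an inner point $x$, the one-step and two-step weights are $O(1/k)$ and are concentrated within $O(gL)$ of $x$. For $p=1,2$, the sums $\sum_jw_j(x;h)y_j^p$ and $\sum_lw_l(x;g)(y_l^*)^p$ therefore converge to $E(Y^p\mid X=x)$. The convergence is uniform and in mean square given $\mathcal D$. Hence the conditional variance of each inner draw converges in mean to $\sigma^2(x)$.

Given $\mathcal D$, all drawn values have bounded fourth moments. The outer parts of $V_2$ and of $n^{-1}\sum\varepsilon_j$ are thus $o_p(n^{-1/2})$. By (A17) and Lyapunov's theorem, each of the following terms, multiplied by $n^{1/2}$, is asymptotically centred normal under the stated conditioning.

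| Term | Conditional on | Limiting variance |
|---|---|---|
| $V_2(\ell)$ | $\mathcal O,\mathcal R$ | $E\{(1-\pi)\sigma^2\}$ |
| inner part of $V_1(\ell)$ | $\mathcal O$ | $E\{(1-\pi)^2\sigma^2/\pi\}$ |
| inner part of $\sum(n^{-1}+\beta_j)\varepsilon_j$ | $\mathcal D$ and the outer responses | $E(\sigma^2/\pi)$ |
| $U$ | the observations within $L/n$ of 0 or 1 | $\operatorname{var}\{\mu(X)\}$ |

In the first two rows the terms are conditionally independent over $\ell$. In the last row only $O_p(L)$ observations are fixed, and the others are independent draws from the remaining interval.

The conditioning fields are nested, each term is measurable with respect to the fields in the rows above it, and the limiting variances are constants. Taking conditional characteristic functions row by row therefore gives joint convergence to independent limits. This successive conditioning follows Schenker & Welsh (1988) and Aerts et al. (2002).

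With probability tending to one, any fixed number of the pairs $(kz_j,\varepsilon_j)$ at either end is determined by the last conditioning field. These pairs thus converge jointly with the normal terms, to the variables defining $T$, and the two sets of limits are independent. The first two variances in the table sum to $B_0$ and the last two to $W_0+B_0$. Averaging over $\ell$ gives total variance $c_0$.

*The boundary term.* It remains to treat $T_n=\sum_{\rm outer}\beta_j\varepsilon_j$. If $\rho^2\ge1/2$, (A11) gives

$$\sum_{\rm outer}\beta_j^2\le n^{o(1)}g^2/k=o(1/n),$$

which proves (9) with $\zeta=0$.

If $\rho^2<1/2$, (A4) and (A11) give, for some $\eta>0$ and every $j_0$,

$$\sum_{\text{left outer},\ j>j_0}\beta_j^2\le Ca_n^2\,j_0^{-\eta}+O(gL^6/n).$$

Use Skorokhod's representation to make the joint convergence above almost sure. Apply (A15) to the first $j_0$ terms at each end and Chebyshev's inequality to the rest, and then let $j_0\to\infty$. This yields

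$$T_n=a_nT+o_p(a_n+n^{-1/2}).$$

Substitution in (A16) proves (9) and (10).

### Proof of (11)

Only $V_1(\ell)+V_2(\ell)$ in (A16) depends on $\ell$. Multiplied by $n^{1/2}$, these terms converge to independent $N(0,B_0)$ variables, independent of all the other limits. Hence $n\hat B\to B_0\chi^2_{m-1}/(m-1)$. A normal sample's variance is independent of its mean, so this limit is independent of $(Z,T)$.

For $p=1,2$, the sum $n^{-1}\sum_{\delta_i=0}\{Y_i^+(\ell)\}^p$ differs by $O_p(n^{-1/2})$ from its expectation given $(\mathcal O,\mathcal R)$. By the convergence of local moments shown above, that expectation tends in probability to $E\{(1-\delta)Y^p\}$, the outer points contributing $o_p(1)$. Each completed-data sample variance therefore tends to $W_0$, which proves (11).

### Proof of (12)

Without Step 1, (A16) holds with $\alpha_j$ in place of $\beta_j$ and with $V_1=0$. By (A4) and (A11), $\sum_{\rm outer}\alpha_j^2$ is at most $C\{g\tau(1/k)\}^2+o(1/n)$ if $\rho<1/2$, and is $o(1/n)$ if $\rho\ge1/2$. Under the stated condition the boundary term is thus negligible. The bound on $D$ and the first, third and fourth rows of the table are unchanged, and (12) follows.
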